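# All-order cancellations for the smallest eigenvalue of a thermal chiral random matrix model

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the quenched chiral Gaussian unitary ensemble with square $n\times n$ blocks, to which a Matsubara frequency $t=\pi T$ and an arbitrary fixed spatial term are added. Let $E_t(\lambda)$ be the probability that $[-\lambda,\lambda]$ contains no eigenvalue. Strictly inside the broken phase, and for $\lambda$ below a constant independent of $n$, we prove that $E_t(\lambda)=e^{n^2t^2\lambda^2}E_0(\lambda)$ up to a relative error exponentially small in $n$. Without the spatial term, Edelman's exponential law for the smallest eigenvalue therefore holds to all orders in $1/n$ at every $T<T_c$. In this case we also find the exact size of the error. The law persists up to a macroscopic value $\lambda_*$, where two unphysical roots of the cubic equation for the resolvent collide, and it breaks down there through a Tracy–Widom crossover. In the critical window the cancellation becomes an exact duality between the two sides of the chiral transition. This is a reflection identity for the hard edge Pearcey determinant of index zero.

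## 1. Introduction

Chiral random matrix theory describes the lowest eigenvalues of the QCD Dirac operator in terms of one parameter, the chiral condensate [1]. An early test of this description was made by Jackson, Şener and Verbaarschot [2]. They used the model of [3], in which the lowest Matsubara frequency is added to the random matrix. Below the critical temperature, they found that the temperature drops out of the microscopic spectral density once eigenvalues are measured in units set by the condensate. In their saddle-point calculation this came about through cancellations which they called miraculous. The result was later extended to all correlation functions, to general deterministic terms and to dynamical quarks [4].

These statements concern the leading order in $1/n$, and for typical observables the temperature returns in the corrections. In this paper we ask whether there is an observable for which the cancellations continue to every order. The natural candidate is the smallest eigenvalue, because at zero temperature its square is exactly exponentially distributed for every $n$ [5].

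At nonzero temperature this eigenvalue is the least singular value of a shifted Ginibre matrix, about which much is known. It increases stochastically with the shift [6]. Its lower tail was estimated in [7] for scalar shifts, including the critical region, and in [8] for general shifts. For real matrices its mean has been determined up to constant factors [9]. The first correction in $1/n$ at the hard edge of deformed complex Gaussian matrices was studied in [10]. Higher corrections are available for the classical ensembles without a shift [11]. At the critical temperature the limit is the hard edge Pearcey process [12], whose gap probability was analyzed in [13, 14]. We know of no earlier result on this eigenvalue to all orders in $1/n$ at nonzero temperature.

Our main result is that, strictly inside the broken phase, the gap probability satisfies
$$
E_t(\lambda)\simeq e^{n^2t^2\lambda^2}E_0(\lambda) \tag{1}
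$$
with exponential accuracy. This holds on the microscopic scale $\lambda\sim1/n$ and also for sufficiently small $\lambda$ of order one. It holds in the presence of an arbitrary spatial term, in which case $E_0$ is not elementary. The error bound is explicit for every $n$, and its exponent is set by the free energy gained in breaking chiral symmetry.

For the model of [2] we determine exactly where (1) fails, and how. We also show that in the critical window the correction factor to (1) is itself the gap probability on the opposite side of $T_c$.

Several of the ideas have precedents. Character expansions for noncentral Gaussian matrices go back to [15]. Relations between hard edge gap probabilities and the number of rows of a random Young diagram are known for the unshifted Laguerre ensemble [16]. The mechanism behind (1) resembles the strong-coupling phase of the Gross–Witten model, which also ends in a Tracy–Widom crossover [17]. Similar behavior is known for a different observable, the moments of the determinant of a shifted Ginibre matrix [18].

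Section 2 introduces the model, and section 3 expresses the gap probability as a sum over Young diagrams. Relation (1) is proved in section 4 (Result 1). The remaining sections treat the model of [2]. Section 5 gives exact formulas and a uniform error bound (Result 2). Section 6 locates the breakdown (Result 3), and section 7 derives the duality (Result 4). The facts on Schur functions that we use are stated in Appendix A, and two inequalities are proved in Appendix B.

## 2. The random matrix model and its gap probability

We consider
$$
H=\begin{pmatrix}0&W+iM+t\\ W^\dagger-iM+t&0\end{pmatrix},\qquad t=\pi T\ge0. \tag{2}
$$
The complex $n\times n$ matrix $W$ has weight $\exp(-n\,\mathrm{Tr}\,WW^\dagger)$, so that $\Sigma=1$ in the notation of [2]. The matrix $M$ is fixed and Hermitian, and plays the role of the spatial part of the free Dirac operator. The model of [2] has $M=0$ and is critical at $t=1$.

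Let $E_t(\lambda)$ be the probability that $H$ has no eigenvalue in $[-\lambda,\lambda]$. The accuracy of (1) is measured by
$$
R_t(\lambda)=\frac{E_t(\lambda)}{e^{n^2t^2\lambda^2}E_0(\lambda)}. \tag{3}
$$
For $t>0$ define
$$
f_t=\max_{m\ge0}\left[\frac1n\,\mathrm{Tr}\log\Big(1+\frac{m}{M^2+t^2}\Big)-m\right]. \tag{4}
$$
This is the mean field free energy of the symmetric state minus that of the ground state. The maximizing $m$ is the squared condensate. The function $f_t$ is nonincreasing in $t$. It is positive exactly in the broken phase, where $n^{-1}\mathrm{Tr}(M^2+t^2)^{-1}>1$.

If this normalized trace is at least $1+\delta$, the inequality $\log(1+y)\ge y-y^2/2$ gives $f_t\ge\delta^2t^4/2$ for every $n$. For $M=0$ and $t<1$ we have $f_t=t^2-1-\log t^2$.

It is convenient to use the variables
$$
Y=\sqrt n\,(W+iM+t),\qquad x=n\lambda^2,\qquad a=nt^2,\qquad A=nM^2+a. \tag{5}
$$
The entries of $Y$ have unit variance, its mean $B$ satisfies $B^\dagger B=A$, and $E_t(\lambda)=\mathrm{Prob}(Y^\dagger Y>x)$.

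A simple example shows what happens to other observables. Take $M=0$ and $t<1$, and put $b=n-a$. The one-flavor partition function [3] is the ensemble average
$$
\overline{\det(Y^\dagger Y+y)}=n!\sum_{k\le n}\frac{a^k}{k!}L_{n-k}(-y),
$$
where $L_k$ is a Laguerre polynomial. Up to exponentially small terms in the coefficients, it is proportional to
$$
1+by+\frac{(by)^2}{4}\left(1+\frac{2t^2-1}{n(1-t^2)^2}\right)+\cdots. \tag{6}
$$
Here the temperature reappears at order $1/n$, and no rescaling of $y$ removes it.

## 3. Ensemble average of the gap probability

Write $\langle\,\cdot\,\rangle$ for the average over positive Hermitian matrices $X$ with the normalized weight $e^{-\mathrm{Tr}X}dX$. A centered square Gaussian matrix of unit variance equals $UX^{1/2}$, where $X$ has this law and $U$ is an independent Haar unitary. Relative to the centered law, $Y$ has density $\exp\mathrm{Tr}(B^\dagger Y+Y^\dagger B-A)$.

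We expand $e^{\mathrm{Tr}B^\dagger Y}$ and its conjugate in Schur functions by (A1). We then integrate over $U$ and over the eigenvectors of $X$ by (A3). In the notation of Appendix A, this gives
$$
E_t(\lambda)=e^{-\mathrm{Tr}A}\sum_{\ell(\kappa)\le n}\frac{s_\kappa(A)}{(n)_\kappa^2}\,\big\langle s_\kappa(X)\,\mathbf 1_{X>x}\big\rangle. \tag{7}
$$

Since the blocks are square and complex, the weight contains no power of $\det X$. The translation $X\to X+x$ therefore turns the last average into $e^{-nx}\langle s_\kappa(X+x)\rangle$. To evaluate it, take a Hermitian matrix $0\le V<1$ and use
$$
\big\langle e^{\mathrm{Tr}\,V(X+x)}\big\rangle=e^{x\,\mathrm{Tr}V}\det(1-V)^{-n}.
$$
Comparing the coefficients of $s_\kappa(V)$ by (A1) and (A3) yields
$$
\langle s_\kappa(X+x)\rangle=(n)_\kappa\,q_\kappa. \tag{8}
$$
We will need the ratios
$$
g_\kappa=\frac{q_\kappa}{d_\kappa}=\frac{\langle s_\kappa(X+x)\rangle}{\langle s_\kappa(X)\rangle},\qquad \ell(\kappa)\le n. \tag{9}
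$$
The gap probability is thus
$$
E_t(\lambda)=e^{-nx-\mathrm{Tr}A}\,Z,\qquad
Z=\sum_{\ell(\kappa)\le n}\frac{s_\kappa(A)}{(n)_\kappa}\,q_\kappa=\sum_{\ell(\kappa)\le n}s_\kappa(A)\,p_\kappa\,g_\kappa. \tag{10}
$$
As a power series in $x$ and the eigenvalues of $A$, the sum $Z$ has nonnegative coefficients and converges at all nonnegative arguments. It is therefore entire and may be differentiated term by term.

## 4. Cancellation of the temperature dependence

The temperature enters (10) only through the shift $a$ of $A$. By (A4), the derivative with respect to $a$ removes a box from a diagram. Hence
$$
\partial_aZ=\sum_{\ell(\kappa)\le n}\frac{s_\kappa(A)}{(n)_\kappa}\sum_{\nu=\kappa+\square,\ \ell(\nu)\le n}q_\nu.
$$
Without the restriction on $\ell(\nu)$, the inner sum would be $(n+x)q_\kappa$ by Pieri's rule (A2). The restriction excludes at most one diagram. This is $(\kappa,1)$, with the new box in row $n+1$, and it occurs only when $\kappa_n\ge1$. Thus
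$$
\sum_{\nu=\kappa+\square,\ \ell(\nu)\le n}q_\nu=(n+x)\,q_\kappa-\mathbf 1_{\kappa_n\ge1}\,q_{(\kappa,1)}. \tag{11}
$$
In $\partial_a\log R_t$, the term $n$ cancels against the factor $e^{-\mathrm{Tr}A}$ in (10). The term $x$ cancels against the factor $e^{ax}$ in (3). What remains is
$$
-\partial_a\log R_t=\frac1Z\sum_{\ell(\kappa)=n}\frac{s_\kappa(A)}{(n)_\kappa}\,q_{(\kappa,1)}. \tag{12}
$$

The whole violation of (1) therefore comes from diagrams that use all $n$ rows. To show that these are rare, we use two inequalities from Appendix B. For diagrams with at most $n$ rows,
$$
g_\kappa\le g_\nu\quad\text{if }\kappa\subset\nu,\qquad\qquad g_{\kappa+1^n}\le e^{2\sqrt{nx}}\,g_\kappa. \tag{13}
$$
Here $\kappa+1^n$ is $\kappa$ with a column of $n$ boxes added.

By the first inequality, the left side of (11) is at least $g_\kappa\sum_\nu d_\nu=nq_\kappa$. Hence $q_{(\kappa,1)}\le xq_\kappa$, and
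$$
0\le-\partial_a\log R_t\le x\,\frac{Z_1}{Z},\qquad Z_1=\sum_{\ell(\nu)=n}s_\nu(A)\,p_\nu\,g_\nu. \tag{14}
$$

Now let $t>0$ and $y\ge0$. For $\ell(\nu)=n$ we have $s_\nu(A)=\det A\;s_{\nu-1^n}(A)$. Applying (A2) to $\det(A+y)\,s_{\nu-1^n}(A)$ gives
$$
\det(1+yA^{-1})\,s_\nu(A)=\sum_\kappa y^{|\nu|-|\kappa|}s_\kappa(A),
$$
where the sum is over all $\kappa$ for which $\nu/\kappa$ is a vertical strip.

Each such pair has $\nu\subset\kappa+1^n$, so $g_\nu\le e^{2\sqrt{nx}}g_\kappa$ by (13). For fixed $\kappa$, (A2) also gives $\sum_\nu y^{|\nu|-|\kappa|}p_\nu\le e^yp_\kappa$. Multiplying the last display by $p_\nu g_\nu$ and summing over $\nu$, we obtain
$$
\det(1+yA^{-1})\,Z_1\le e^{y+2\sqrt{nx}}\,Z. \tag{15}
$$
We choose $y=nm$, with $m$ the maximizer in (4). Then $Z_1/Z\le e^{-n(f_t-2\lambda)}$. Since $f_t$ is nonincreasing, we can integrate (14) from zero temperature, where $R_0=1$.

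**Result 1.** *For every $n$, every Hermitian $M$, and all $t>0$ and $\lambda\ge0$,*
$$
\exp\!\left[-n^2t^2\lambda^2\,e^{-n(f_t-2\lambda)}\right]\ \le\ \frac{E_t(\lambda)}{e^{n^2t^2\lambda^2}E_0(\lambda)}\ \le\ 1. \tag{16}
$$

In particular, fix $t$ and $\delta>0$, and let $M$ depend on $n$ in any way such that $n^{-1}\mathrm{Tr}(M^2+t^2)^{-1}\ge1+\delta$. Then (1) holds with an exponentially small relative error, uniformly for $\lambda\le\delta^2t^4/8$.

## 5. Exact results for $M=0$ at finite $n$

From now on $M=0$ and $t,\lambda>0$. Equation (10) gives Edelman's formula $E_0=e^{-nx}$, so that $E_t=e^{-(n-a)x}R_t$. It also gives
$$
R_t(\lambda)=e^{-a(n+x)}\sum_{\ell(\kappa)\le n}a^{|\kappa|}p_\kappa q_\kappa. \tag{17}
$$
By (A1), the unrestricted sum would equal one. Thus $R_t$ is the probability that a random diagram has at most $n$ rows.

The function $R_t$ is nonincreasing in $\lambda$. Indeed, $\partial_xq_\nu=\sum_{\kappa=\nu-\square}q_\kappa$. By (A2), the $x$-derivative of the sum in (17) is then at most $a$ times the sum.

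We will write both $R_t$ and $E_t$ as series of the form
$$
\mathcal D[\Phi]=\sum_{k\ge0}(-1)^kD_k,\qquad
D_k=\frac1{k!^2}\int\det\Big[\frac1{v_i-u_j}\Big]_{i,j\le k}^2\ \prod_{i=1}^k\frac{\Phi(u_i)}{\Phi(v_i)}\frac{du_i\,dv_i}{(2\pi i)^2}. \tag{18}
$$
The $u_i$ run counterclockwise over $|u|=r$. The $v_i$ run upward along $\mathrm{Re}\,v=r'$, with $r'>r$. The integrand keeps its form under a common affine change of $u$ and $v$.

Hadamard's inequality gives
$$
|D_k|\le\frac{k^k}{k!^2}\left(\frac{\int|\Phi\,du|\int|\Phi^{-1}dv|}{4\pi^2(r'-r)^2}\right)^k. \tag{19}
$$
The same bound holds when $v$ runs over a circle of radius $r'$. Consequently, limits may be taken term by term in (18) whenever $\Phi$ and $1/\Phi$ have integrable majorants on contours that stay a fixed distance apart.

**The series for $R_t$.** We apply (A5) to the transposed diagram $\kappa'$, for which $H_1(z)=e^{xz}(1+z)^n$ and $H_2(z)=e^{az}$. The condition $\ell(\kappa)\le n$ says that the number $N$ of points $\kappa'_i-i$ in $\{n,n+1,\dots\}$ is zero. With $z=1/u$ and $z'=1/v$, the kernel becomes
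$$
K(n+i,n+j)=\oint\!\!\oint\frac{\Phi(u)}{\Phi(v)}\,\frac{u^iv^{-j-1}}{v-u}\,\frac{du\,dv}{(2\pi i)^2},\qquad |v|>\max(|u|,1),
$$
with $\Phi$ given in (20) below.

Summing the geometric series in each minor and symmetrizing shows that the mean of $\binom Nk$ is $D_k$, with the $v_i$ on a circle. This circle can be opened to the line $\mathrm{Re}\,v=r'$, because the integrand is $O(|v|^{-n-2})$ at infinity to the left of the line. Inclusion–exclusion then gives
$$
R_t(\lambda)=\mathcal D[\Phi],\qquad\Phi(u)=(1+u)^ne^{-au+x/u}. \tag{20}
$$
The Bonferroni inequalities give
$$
D_1-D_2\le1-R_t(\lambda)\le D_1. \tag{21}
$$

**The series for $E_t$.** We apply Gessel's formula (A6) to the sum in (17) and substitute $z=-1/u$. With $\omega(u)=e^{-au-x/u}(1+u)^{-n}$, this gives
$$
E_t(\lambda)=e^{-n(a+x)}\det\Big[\oint_{|u|>1}u^{\,j+n-1-i}\,\omega(u)\frac{du}{2\pi i}\Big]_{i,j=0}^{n-1}.
$$
Split the contour into a loop around $-1$ and a circle $|u|=r<1$. The loop alone gives the determinant $e^{n(a+x)}$, because its matrix is triangular in the basis of powers of $1+u$. Therefore
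$$
E_t(\lambda)=\det(1+P_0^{-1}P_1), \tag{22}
$$
where $P_0$ and $P_1$ are the matrices $\oint u^{i+j}\omega\,du/2\pi i$ over the loop and the circle, respectively.

The inverse of $P_0$ is given by
$$
\sum_{i,j}u^i(P_0^{-1})_{ij}u'^j=\mathop{\rm Res}_{v=-1}\frac{\pi_v(u)\,\pi_v(u')}{\omega(v)(1+v)^{2n}},\qquad
\pi_v(u)=\frac{(1+u)^n-(1+v)^n}{u-v}. \tag{23}
$$
To see this, note that $\mathop{\rm Res}_{u'=-1}\pi_v(u')\phi(u')(1+u')^{-n}$ is the Taylor polynomial of $\phi$ at $-1$ of degree $n-1$, evaluated at $v$. Using this fact twice shows that the right side of (23) reproduces every polynomial of degree less than $n$ under the pairing $P_0$.

In the residue in (23), $\pi_v(u)$ may be replaced by $(1+u)^n/(u-v)$, and likewise for $u'$. We expand (22) in minors and use Andréief's identity. This produces the series (18) without the signs $(-1)^k$, with $\omega(u)(1+u)^{2n}$ in place of $\Phi$, and with the $v_i$ encircling $-1$.

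Finally we open these loops to the line $\mathrm{Re}\,v=-r'$, where $r<r'<1$, and reflect $(u,v)\to(-u,-v)$. The reflection reverses the direction of the line and so restores the signs. The result is
$$
E_t(\lambda)=\mathcal D[\tilde\Phi],\qquad\tilde\Phi(u)=(1-u)^ne^{au+x/u},\qquad r<r'<1. \tag{24}
$$

**A uniform bound.** Let $t<1$ and $b=n-a$, and assume $b^2\ge3n$. In (20) take $r=1/b$ and $r'=b/a$, so that $r/r'\le1/3$. On the circle, the inequality $\log|1+u|\le\mathrm{Re}\,u+|u|^2/2$ gives $|\Phi(u)|\le e^{bx+7/6}$. On the line, $|\Phi(v)|\ge(1+r')^ne^{-ar'}=e^{nf_t}$. Moreover,
$$
\int\frac{|du\,dv|}{4\pi^2|v-u|^2}=\frac{r}{2\sqrt{r'^2-r^2}}\le\frac1{2\sqrt8}<e^{-7/6}.
$$
Hence $D_1\le e^{bx-nf_t}$, and (21) yields the following.

**Result 2.** *Let $M=0$, $0<t<1$ and $n(1-t^2)^2\ge3$. Then for all $\lambda\ge0$,*
$$
0\le e^{-n^2(1-t^2)\lambda^2}-E_t(\lambda)\le\big(t^2e^{1-t^2}\big)^n. \tag{25}
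$$

At half the critical temperature and $n=100$, the right side is below $10^{-27}$.

## 6. The large-$n$ limit below the critical temperature

We now fix $0<t<1$ and study the relative error for $\lambda$ of order one. In (20) we have $\Phi=e^{nS}$, where
$$
S(u)=\log(1+u)-t^2u+\frac{\lambda^2}{u},\qquad
S'(u)=\frac{h(u)-\lambda^2}{u^2},\qquad h(u)=\frac{u^2}{1+u}-t^2u^2. \tag{26}
$$

The saddle-point equation is a familiar one. The large-$n$ resolvent of this model satisfies the cubic equation $G^3-2zG^2+(z^2-t^2+1)G-z=0$ [2]. Under the substitution $G=z(1+1/u)$, this becomes $z^2=-h(u)$. Our saddle points are therefore its roots at the imaginary virtuality $z=i\lambda$. The physical root has $G/z<0$, so the saddle points with $u>0$ are the unphysical ones.

On the positive axis, $h'(u)/u=(2+u)/(1+u)^2-2t^2$ decreases and changes sign once. Thus $h$ has a single maximum, $\lambda_*^2=h(u_*)$, with
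$$
u_*=\frac{3-w}{w-1},\qquad\lambda_*^2=\frac{(3-w)^3}{8(w-1)},\qquad w=\sqrt{1+8t^2}. \tag{27}
$$
For $t>1$, the same expression with the opposite sign is the squared edge of the spectral gap; see eq. (18a) of [7]. So $i\lambda_*$ is the continuation of that edge into the broken phase.

Two inequalities control the integrand on the whole of both contours. They are
$$
\mathrm{Re}\,S(re^{i\theta})\le S(r)-(1-\cos\theta)\,(r\partial_r)^2S(r), \tag{28}
$$
$$
\mathrm{Re}\,S(r'+iy)\ge S(r')-\frac{(1+r')^2S''(r')}{2}\,\log\Big(1+\frac{y^2}{(1+r')^2}\Big). \tag{29}
$$
For (28), the derivative of the left side with respect to $\cos\theta$ is $r/|1+re^{i\theta}|^2-t^2r+\lambda^2/r$. This is smallest at $\theta=0$, where it equals $(r\partial_r)^2S$. For (29), the derivative of the left side with respect to $y^2$ is
$$
\frac{1}{2[(1+r')^2+y^2]}\left[1-2\lambda^2r'\,\frac{(1+r')^2+y^2}{(r'^2+y^2)^2}\right].
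$$
The last bracket increases with $y^2$ and equals $-(1+r')^2S''(r')$ at $y=0$.

**Below $\lambda_*$.** For $0<\lambda<\lambda_*$, the equation $h(u)=\lambda^2$ has two positive roots $u_1<u_2$. They satisfy $S''(u_1)>0>S''(u_2)$ and
$$
J=S(u_2)-S(u_1)>0.
$$
Take $r=u_1$ and $r'=u_2$. By (28) and (29), $|\Phi(u)/\Phi(v)|$ has a unique nondegenerate maximum $e^{-nJ}$, attained at $(u_1,u_2)$. It is also integrable along the line for large $n$. Hence $D_2=O(e^{-2nJ})$, and $D_1$ is given by the Gaussian saddle-point approximation. By (21), this determines $1-R_t$.

**Near $\lambda_*$.** At $\lambda=\lambda_*$ we have $S'(u_*)=S''(u_*)=0$ and $S'''(u_*)=-2\gamma^3$, where
$$
\gamma^3=\frac{3+u_*}{2u_*(1+u_*)^3}.
$$
Put $\lambda^2=\lambda_*^2-\gamma u_*^2n^{-2/3}\sigma$ and $u=u_*+\zeta/(\gamma n^{1/3})$. Then $\Phi(u)/\Phi(u_*)\to e^{-\zeta^3/3+\sigma\zeta}$ locally uniformly.

Let $r$ and $r'$ correspond to $\zeta=-1$ and $\zeta=1$. Both $(r\partial_r)^2S(r)$ and $-S''(r')$ are then positive and of order $n^{-1/3}$. Thus (28) gives a Gaussian majorant in the variable $n^{1/3}\theta$. By Bernoulli's inequality, (29) gives a majorant of the form $C/(1+n^{2/3}y^2)$. It follows from (19) that $R_t$ converges to the series (18) for $e^{-\zeta^3/3+\sigma\zeta}$, taken over the two lines $\mathrm{Re}\,\zeta=\mp1$.

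On the same lines the Airy kernel is
$$
K_{\rm Ai}(y,y')=\int\!\!\int\frac{e^{\eta^3/3-y\eta}}{e^{\zeta^3/3-y'\zeta}}\,\frac{d\zeta\,d\eta}{(2\pi i)^2(\eta-\zeta)}.
$$
Performing the integrals over $(\sigma,\infty)$ in its Fredholm expansion gives the same series. The limit is therefore the Tracy–Widom distribution $F_2(\sigma)$ [19].

**Above $\lambda_*$.** The function $R_t$ is nonincreasing in $\lambda$, and $F_2(\sigma)\to0$ as $\sigma\to-\infty$. This settles the remaining case.

**Result 3.** *Let $M=0$, fix $0<t<1$, and let $n\to\infty$. For fixed $0<\lambda<\lambda_*$,*
$$
1-e^{n^2(1-t^2)\lambda^2}E_t(\lambda)=\frac{e^{-nJ}\,\big(1+O(1/n)\big)}{2\pi n\,(u_2-u_1)^2\sqrt{S''(u_1)\,|S''(u_2)|}}. \tag{30}
$$
*For $\lambda^2=\lambda_*^2-\gamma u_*^2n^{-2/3}\sigma$ with fixed real $\sigma$,*
$$
e^{n^2(1-t^2)\lambda^2}E_t(\lambda)\to F_2(\sigma). \tag{31}
$$
*For fixed $\lambda>\lambda_*$, the left side of (31) tends to zero.*

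The exponential law thus gives the correct probability, including its prefactor, for gaps that displace a finite fraction of all eigenvalues. As $\lambda\to0$ we have $u_1\to0$ and $u_2\to t^{-2}-1$, so $J\to f_t$. The constant $f_t$ in (16) therefore cannot be replaced by a larger one for this model.

## 7. The microscopic limit near the critical temperature

As $t\to1$, the threshold closes as $\lambda_*^2\simeq\frac4{27}(1-t^2)^3$. The correction factor $R_t$ then becomes visible on the scale of the smallest eigenvalue. We set
$$
t^2=1-\frac{\tau}{\sqrt n},\qquad\lambda^2=\frac{\xi}{n^{3/2}},
$$
with fixed $\tau\in\mathbb R$ and $\xi>0$. The broken phase corresponds to $\tau>0$, and $(n-a)x=\tau\xi$.

Let $\Psi_\tau(u)=e^{-\tau u-u^2/2}$. The functions in (24) and (20) have the limits
$$
\tilde\Phi(u/\sqrt n)\to\Psi_\tau(u)\,e^{\xi/u},\qquad\Phi(u/\sqrt n)\to\Psi_{-\tau}(u)\,e^{\xi/u}.
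$$
For $n>4$ we may use the rescaled contours $|u|=1$ and $v=2+iy$ in both series. The convergence is uniform on the circle. On the line,
$$
\left|\frac{1\pm v/\sqrt n}{1\pm2/\sqrt n}\right|^{-n}=\Big(1+\frac{y^2}{(\sqrt n\pm2)^2}\Big)^{-n/2}\le\frac1{1+y^2/8},
$$
which supplies an integrable majorant. With $\mathcal E(\tau,\xi)=\mathcal D[\Psi_\tau e^{\xi/u}]$, we conclude from (19) that
$$
E_t(\lambda)\to\mathcal E(\tau,\xi),\qquad R_t(\lambda)\to\mathcal E(-\tau,\xi). \tag{32}
$$

To identify $\mathcal E$, consider on the same contours the kernel
$$
K_\tau(y,y')=\oint\!\!\int\frac{\Psi_\tau(u)\,e^{y'/u}}{\Psi_\tau(v)\,e^{y/v}}\,\frac{du\,dv}{(2\pi i)^2\,uv\,(v-u)}.
$$
In the integration variables $-1/u$ and $-1/v$, this is the hard edge Pearcey kernel, eq. (1.1) of [14], with index $\alpha=0$ and parameter $\rho=-\tau$. In its Fredholm expansion on $(0,\xi)$, each integration over $y$ gives a factor
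$$
\int_0^\xi e^{y/u-y/v'}dy=\frac{uv'}{v'-u}\big(e^{\xi/u-\xi/v'}-1\big).
$$
The term $-1$ does not contribute, because it leaves an integrand analytic inside the $u$-circle. The remaining terms form the series (18). Hence $\mathcal E(\tau,\xi)=\det(1-K_\tau)_{L^2(0,\xi)}$.

We now insert (32) into the identity $E_t=e^{-\tau\xi}R_t$.

**Result 4.** *For $M=0$, the gap probability in the critical window converges to the hard edge Pearcey determinant $\mathcal E(\tau,\xi)$ of index zero. For all real $\tau$ and all $\xi>0$,*
$$
\mathcal E(\tau,\xi)=e^{-\tau\xi}\,\mathcal E(-\tau,\xi). \tag{33}
$$

This identity has a direct probabilistic meaning. Consider the limiting variable $n^{3/2}\lambda_{\min}^2$ at a distance $\tau>0$ below the transition. It has the law of the minimum of two independent variables. One is exponential with rate $\tau$. The other is the same variable at the distance $\tau$ above the transition.

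The large-gap expansion of Yao and Zhang [14], obtained by a Riemann–Hilbert analysis, provides an independent check. For $\alpha=0$ it reads
$$
\log\mathcal E=-\frac{9\,\xi^{4/3}}{2^{14/3}}-\frac{\tau\xi}2-\frac{\tau^2\xi^{2/3}}{2^{7/3}}-\frac{\log\xi}{72}+\frac{\tau^4}{108}+C+O(\xi^{-1/3}).
$$
The only displayed term that is odd in $\tau$ is $-\tau\xi/2$, as (33) requires. By (33), the entire remainder is even in $\tau$.

## 8. Conclusions

For the smallest eigenvalue, the cancellations observed in [2] continue to all orders in $1/n$ strictly inside the broken phase. They follow from Pieri's rule, and they would be exact if a Young diagram could have more than $n$ rows. Broken chiral symmetry makes it exponentially unlikely that the last row is occupied, whatever the spatial term $M$.

For the model of [2], the size of the remainder is set by the two roots of the cubic equation that are discarded in computing the spectral density. Their collision ends the exponential law. In the critical window the remainder becomes the gap probability of the opposite phase, which gives the duality (33).

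We have not determined the sharp threshold for $M\ne0$, nor the rate of decay of $R_t$ beyond $\lambda_*$. The proofs also rely on the blocks being square, complex and Gaussian. For non-Gaussian entries a correction of order $1/n$ is in general present already at zero temperature [10].

## Appendix A: Notation and facts on Schur functions

We follow [20]. A Young diagram $\kappa$ has $|\kappa|$ boxes, $\ell(\kappa)$ rows and transpose $\kappa'$. The Schur function of a matrix is that of its eigenvalues. A specialization is fixed by the generating function $H(z)=\sum_kh_kz^k$ of the complete symmetric functions. Transposing all diagrams replaces $H(z)$ by $1/H(-z)$.

We write $p_\kappa$, $d_\kappa$ and $q_\kappa$ for the values of $s_\kappa$ when $H(z)$ is $e^z$, $(1-z)^{-n}$ and $e^{xz}(1-z)^{-n}$, respectively. All three are nonnegative. In particular $d_\kappa=s_\kappa(1^n)$. The value $q_\kappa$ is the limit as $K\to\infty$ of $s_\kappa(1^n,x/K,\dots,x/K)$, with $K$ additional variables. We also set
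$$
(n)_\kappa=\frac{d_\kappa}{p_\kappa}=\prod_{(i,j)\in\kappa}(n+j-i).
$$

The Cauchy identity gives
$$
\sum_\kappa p_\kappa s_\kappa(V)=e^{\mathrm{Tr}V},\qquad
\sum_\kappa q_\kappa s_\kappa(V)=\frac{e^{x\,\mathrm{Tr}V}}{\det(1-V)^n},\qquad
\sum_\kappa a^{|\kappa|}p_\kappa q_\kappa=e^{a(n+x)}, \tag{A1}
$$
with $\|V\|<1$ in the second formula.

Pieri's rule for the elementary symmetric function $e_k$ is
$$
e_k\,s_\kappa=\sum_\nu s_\nu. \tag{A2}
$$
The sum is over vertical strips $\nu/\kappa$ of $k$ boxes, meaning at most one new box in each row. In the first specialization $e_k=1/k!$, in the second $e_k=\binom nk$, and in the third $e_1=n+x$.

For diagrams with at most $n$ rows, orthogonality on $U(n)$ gives
$$
\int s_\kappa(PU)\,s_\nu(U^\dagger Q)\,dU=\delta_{\kappa\nu}\frac{s_\kappa(PQ)}{d_\kappa},\qquad
\int s_\kappa(PUQU^\dagger)\,dU=\frac{s_\kappa(P)s_\kappa(Q)}{d_\kappa}. \tag{A3}
$$
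Consequently $\int e^{\mathrm{Tr}AUVU^\dagger}dU=\sum_\kappa s_\kappa(A)s_\kappa(V)/(n)_\kappa$. The shift $A\to A+c$ multiplies the left side by $e^{c\,\mathrm{Tr}V}$. By (A2), it follows that
$$
\partial_c\,\frac{s_\nu(A+c)}{(n)_\nu}=\sum_{\kappa=\nu-\square}\frac{s_\kappa(A+c)}{(n)_\kappa}. \tag{A4}
$$

Next, let $s^{(1)}$ and $s^{(2)}$ be nonnegative specializations with entire generating functions $H_1$ and $H_2$. Give $\kappa$ a probability proportional to $s^{(1)}_\kappa s^{(2)}_\kappa$. Okounkov's theorem [21] states that $\{\kappa_i-i\}$ is a determinantal point process with kernel
$$
K(i,j)=\oint\!\!\oint\frac{H_1(z)\,H_2(1/z')}{H_2(1/z)\,H_1(z')}\,\frac{z'^{\,j}}{z^{i+1}(z-z')}\,\frac{dz\,dz'}{(2\pi i)^2}. \tag{A5}
$$
The circles satisfy $|z'|<|z|$. They are chosen so that the power series of $1/H_1$ at $z'$ and of $1/H_2$ at $1/z$ converge.

Finally, Gessel's formula [22] holds for any two specializations for which both series converge absolutely on the circle of integration:
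$$
\sum_{\ell(\kappa)\le n}s^{(1)}_\kappa s^{(2)}_\kappa=\det\Big[\oint z^{i-j}H_1(z)H_2(1/z)\frac{dz}{2\pi iz}\Big]_{i,j=0}^{n-1}. \tag{A6}
$$

## Appendix B: Proof of the inequalities (13)

**The first inequality.** For $\kappa\subset\nu$, the ratio $s_\nu(y)/s_\kappa(y)$ is nondecreasing in each positive variable $y_1,\dots,y_L$. This fact is known [23], and we include a short proof.

The function $s_\kappa(y)$ is a sum of monomials $w_\kappa(\alpha)$ over Gelfand–Tsetlin patterns $\alpha$ with top row $\kappa$. The exponent $N_1(\alpha)$ of $y_1$ is the bottom entry of the pattern. Let $\alpha$ and $\beta$ have top rows $\kappa$ and $\nu$. Their entrywise minimum and maximum are again patterns, with top rows $\kappa$ and $\nu$. Since all exponents are linear in the entries,
$$
N_1(\alpha)\,w_\kappa(\alpha)\,w_\nu(\beta)\le N_1(\alpha\vee\beta)\,w_\nu(\alpha\vee\beta)\,w_\kappa(\alpha\wedge\beta).
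$$

The four functions theorem [24] concerns nonnegative functions on a finite distributive lattice. It states that $\phi_1(\alpha)\phi_2(\beta)\le\phi_3(\alpha\vee\beta)\phi_4(\alpha\wedge\beta)$ for all $\alpha,\beta$ implies $\sum\phi_1\sum\phi_2\le\sum\phi_3\sum\phi_4$. We apply it to integer arrays with entries between $0$ and $\nu_1$, extending the weights by zero. This gives $s_\nu\,\partial_{y_1}s_\kappa\le s_\kappa\,\partial_{y_1}s_\nu$. By symmetry the same holds for every variable.

Now compare the points $(1^n,0,\dots,0)$ and $(1^n,x/K,\dots,x/K)$, and let $K\to\infty$. We obtain $d_\nu/d_\kappa\le q_\nu/q_\kappa$, which is $g_\kappa\le g_\nu$.

**The second inequality.** Put $l_i=\kappa_i+n-i+1$ and $\Pi=l_1\cdots l_n$. By (8) at $x=0$, we have $\langle s_\mu(X)\rangle=(n)_\mu d_\mu$. In particular,
$$
\langle s_{\kappa+1^n}(X)\rangle=\Pi\,\langle s_\kappa(X)\rangle.
$$

Let $\mu\subset\kappa$, and let $\nu/\mu$ be a vertical strip of $k$ boxes within the first $n$ rows. The $l_i$ decrease and satisfy $l_i\ge n-i+1$. Therefore
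$$
\frac{(n)_\nu}{(n)_\mu}\le l_1\cdots l_k\le\frac{\Pi}{(n-k)!}.
$$
By (A2) we have $\sum_\nu d_\nu=\binom nkd_\mu$, and so
$$
\langle e_k(X)\,s_\mu(X)\rangle\le\binom nk\frac{\Pi}{(n-k)!}\,\langle s_\mu(X)\rangle.
$$
Multiplying by $x^{n-k}$ and summing over $k$ gives
$$
\langle\det(X+x)\,s_\mu(X)\rangle\le\Pi\sum_j\frac{(nx)^j}{j!^2}\,\langle s_\mu(X)\rangle\le\Pi\,e^{2\sqrt{nx}}\,\langle s_\mu(X)\rangle.
$$
By (A4), $s_\kappa(X+x)$ is a combination of the $s_\mu(X)$ with $\mu\subset\kappa$, with nonnegative coefficients. Hence
$$
\langle s_{\kappa+1^n}(X+x)\rangle=\langle\det(X+x)\,s_\kappa(X+x)\rangle\le\Pi\,e^{2\sqrt{nx}}\,\langle s_\kappa(X+x)\rangle.
$$
Dividing by $\Pi\,\langle s_\kappa(X)\rangle$ gives $g_{\kappa+1^n}\le e^{2\sqrt{nx}}g_\kappa$.

## References

[1] E.V. Shuryak and J.J.M. Verbaarschot, Nucl. Phys. A560 (1993) 306; J.J.M. Verbaarschot and I. Zahed, Phys. Rev. Lett. 70 (1993) 3852.

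[2] A.D. Jackson, M.K. Şener and J.J.M. Verbaarschot, *Universality near zero virtuality*, hep-ph/9602225.

[3] A.D. Jackson and J.J.M. Verbaarschot, Phys. Rev. D53 (1996) 7223; T. Wettig, A. Schäfer and H.A. Weidenmüller, Phys. Lett. B367 (1996) 28.

[4] T. Guhr and T. Wettig, hep-th/9704055; A.D. Jackson, M.K. Şener and J.J.M. Verbaarschot, hep-th/9704056; B. Seif, T. Wettig and T. Guhr, hep-th/9811044; G. Akemann and T.R. Würfel, arXiv:2110.03617.

[5] A. Edelman, SIAM J. Matrix Anal. Appl. 9 (1988) 543.

[6] P. Śniady, J. Funct. Anal. 193 (2002) 291.

[7] G. Cipolloni, L. Erdős and D. Schröder, Probab. Math. Phys. 1 (2020) 101, arXiv:1908.01653.

[8] M. Shcherbina and T. Shcherbina, *The least singular value of the general deformed Ginibre ensemble*, J. Stat. Phys. 189 (2022).

[9] X. Hu, Z. Song and X. Wu, arXiv:2610.27008.

[10] A. Edelman, A. Guionnet and S. Péché, Ann. Appl. Probab. 26 (2016) 1659.

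[11] P.J. Forrester and A.K. Trinh, arXiv:1903.08823; P.J. Forrester, A.A. Rahman and B.-J. Shen, arXiv:2611.10990.

[12] P. Desrosiers and P.J. Forrester, J. Approx. Theory 152 (2008) 167; A.B.J. Kuijlaars, A. Martínez-Finkelshtein and F. Wielonsky, Commun. Math. Phys. 308 (2011) 227.

[13] D. Dai, S.-X. Xu and L. Zhang, arXiv:2204.04625.

[14] L. Yao and L. Zhang, arXiv:2209.12524.

[15] A.T. James, Ann. Math. Statist. 35 (1964) 475.

[16] C.A. Tracy and H. Widom, Probab. Theory Relat. Fields 119 (2001) 350; A. Borodin and P.J. Forrester, J. Phys. A36 (2003) 2963.

[17] D.J. Gross and E. Witten, Phys. Rev. D21 (1980) 446; J. Baik, P. Deift and K. Johansson, J. Amer. Math. Soc. 12 (1999) 1119.

[18] A. Deaño and N. Simm, *Characteristic polynomials of complex random matrices and Painlevé transcendents*, Int. Math. Res. Not. (2022); S.-S. Byun, S.-M. Seo and M. Yang, arXiv:2402.18983.

[19] C.A. Tracy and H. Widom, Commun. Math. Phys. 159 (1994) 151.

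[20] I.G. Macdonald, *Symmetric Functions and Hall Polynomials*, 2nd ed., Oxford University Press, 1995.

[21] A. Okounkov, Selecta Math. 7 (2001) 57; A. Borodin and A. Okounkov, Integr. Equ. Oper. Theory 37 (2000) 386.

[22] I.M. Gessel, J. Combin. Theory A53 (1990) 257.

[23] A. Khare and T. Tao, Amer. J. Math. 143 (2021) 1863.

[24] R. Ahlswede and D.E. Daykin, Z. Wahrsch. Verw. Gebiete 43 (1978) 183.
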